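# A Weak Asplund Space Whose Dual Is Not Weak\* Fragmentable, in ZFC

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $f$ be a continuous convex functional on a real Banach space $X$, and let $U,V\subset X$ be convex. Following Pai [11], call $(\bar u,\bar v)\in U\times V$ a *multioptimum* if $f(\bar u-\bar v)$ cannot be decreased by moving only one of the two points, and an *optimum* if it cannot be decreased at all. Pai proved that the two notions agree when $f$ is Gâteaux differentiable at $\bar u-\bar v$. The space $X$ is *weak Asplund* if every such $f$ is Gâteaux differentiable outside a meager set. These are exactly the spaces in which the two notions agree generically (Proposition 5.1).

In 1978 Phelps [12] singled out the description of this class as the central problem concerning it. The main candidate for a description has been fragmentability. A topological space is *fragmentable* if it carries a metric for which every nonempty subset has nonempty relatively open subsets of arbitrarily small diameter. By results of Stegall and Ribarska (see [3, 14]),

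$$(B_{X^*},w^*)\text{ is fragmentable}\ \Longrightarrow\ (X^*,w^*)\text{ is in Stegall's class}\ \Longrightarrow\ X\text{ is weak Asplund}.\tag{1.1}$$

Kenderov, Moors and Sciffer [8] showed that the first implication need not reverse, assuming the existence of a special uncountable set of reals. Kalenda [6] did the same for the second, under assumptions equiconsistent with a measurable cardinal. To our knowledge, every example separating the two ends of (1.1) has needed an additional axiom.

QUESTION 1. Do the usual axioms of set theory (ZFC) suffice to produce a weak Asplund space whose dual ball is not fragmentable?

We show that they do. **In ZFC there is a nonfragmentable compact space $K$ such that $C(K)$ is weak Asplund** (Theorem 3.3). Thus fragmentability does not describe the weak Asplund spaces in any model of set theory.

The construction has two cases, and one of them produces a rather unusual space. This suggests restricting the class of spaces. For an uncountable regular cardinal $\lambda$, say that $X$ has property $(Q_\lambda)$ if it has a biorthogonal system $(x_\alpha,f_\alpha)_{\alpha<\lambda}$ such that the vectors annihilated by all but finitely many $f_\alpha$ are dense in $X$. Write $(Q)$ for $(Q_{\omega_1})$. Every space with a nonseparable quotient admitting a fundamental biorthogonal system has $(Q)$. This covers all nonseparable spaces with a Markushevich basis, and the spaces of [6, 8].

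QUESTION 2. Does fragmentability describe the weak Asplund spaces that have property $(Q)$?

If a supercompact cardinal is consistent, then ZFC does not decide this. The answer is affirmative after such a cardinal is collapsed to $\omega_2$ (Theorem 4.3), and negative under Martin's axiom with the negation of the continuum hypothesis.

Sections 2 and 3 answer Question 1 and use no large cardinals. Section 4 treats Question 2. Section 5 contains applications to multioptima and to products. In particular, if a Woodin cardinal exists, then the product of our space with a suitable Hilbert space is not weak Asplund. We do not know whether that hypothesis can be removed.

All spaces are real, and duals carry the weak\* topology. We use the following standard facts [3, 13].

- For continuous convex $F$, the subdifferential $\partial F$ is locally bounded, and $F$ is Gâteaux differentiable at $x$ exactly when $\partial F(x)$ is a singleton.
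- (Brøndsted–Rockafellar) Suppose $F(y)\ge F(x)+\mu(y-x)-\varepsilon$ for all $y$. Then for each $t>0$ there are $y$ and $\nu\in\partial F(y)$ with $\|y-x\|\le t$ and $\|\nu-\mu\|\le\varepsilon/t$.
- The Banach spaces with fragmentable dual ball include the separable spaces and the Hilbert spaces. They are stable under finite products and closed subspaces.
- The Banach spaces whose duals are in Stegall's class are stable under finite products. Apart from (1.1), nothing else about this class is needed.

We write $g\le^*h$ for eventual domination in $\omega^\omega$, and $\mathfrak b$ for the least size of a $\le^*$-unbounded family. For distinct $a,b\in2^\omega$, let $\Delta(a,b)$ be the first coordinate at which they differ.

## 2. CONSTRUCTION OF THE COMPACT SPACE IN QUESTION 1

Define continuous maps $\tau_n:2^\omega\to2^\omega$ by $\tau_n(a)(k)=a(2^{n+1}(2k+1))$. Every sequence in $2^\omega$ equals $(\tau_n(a))_n$ for uncountably many $a$. Starting from $a_0=0$, we can therefore choose distinct points $a_\beta$, $\beta<\omega_1$, with

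$$\{\tau_n(a_\beta):n\in\omega\}=\{a_\alpha:\alpha<\beta\}\qquad(0<\beta<\omega_1).\tag{2.1}$$

Let $A$ be the set of these points, and call $\beta$ the *index* of $a_\beta$. We next define sets $H(\beta)\subset\beta$.

*Case I: $\mathfrak b>\aleph_1$.* Put $H(\beta)=\varnothing$.

*Case II: $\mathfrak b=\aleph_1$.* Fix a $\le^*$-increasing unbounded sequence $(g_\beta)_{\beta<\omega_1}$ of increasing funct_ions in $\omega^\omega$. Fix injections $e_\beta:\beta\to\omega$, any two of which differ at only finitely many points of their common domain [4]. Put

$$H(\beta)=\{\alpha<\beta:\ e_\beta(\alpha)\le g_\beta(\Delta(a_\alpha,a_\beta))\}.$$

These sets, and the argument of Lemma 2.1, come from Todorčević's construction of S-spaces [15, Chapter 2].

In both cases, each clopen annulus $\{x:\Delta(x,a_\beta)=m\}$ contains only finitely many points $a_\alpha$ with $\alpha\in H(\beta)$. Give these points pairwise disjoint clopen neighborhoods $V_{\alpha\beta}$ inside that annulus. Let $K$ consist of all $(x,\varphi)\in2^\omega\times2^{\omega_1}$ such that, whenever $x\ne a_\beta$,

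$$\varphi_\beta=\begin{cases}1-\varphi_\alpha,&\text{if }x\in V_{\alpha\beta}\text{ for some }\alpha\in H(\beta),\\ x(\Delta(x,a_\beta)),&\text{otherwise.}\end{cases}\tag{2.2}$$

The right side is continuous on the open set $\{x\neq a_\beta\}$. Hence $K$ is compact, of weight at most $\aleph_1$.

Let $\pi:K\to2^\omega$ be the projection. Solving (2.2) recursively shows that the fiber over $x\notin A$ is a single point. The fiber over $a_\beta$ has two points $\langle\beta,0\rangle$ and $\langle\beta,1\rangle$, labeled by the value of $\varphi_\beta$, and they agree in all coordinates below $\beta$. By compactness, the sets

$$\{(x,\varphi)\in K:\ x|m=a_\beta|m,\ \varphi_\beta=k\},\qquad m\in\omega,\tag{2.3}$$

form a neighborhood base at $\langle\beta,k\rangle$. Every function in $C(K)$ depends on countably many coordinates, so it is constant on all but countably many fibers.

In Case I, $K$ is a split Cantor set of the kind used by Kalenda [5]. In Case II, it is related to the two-to-one preimages constructed from the continuum hypothesis in [1]. The reversal $1-\varphi_\alpha$ in (2.2) is what prevents fragmentability in that case.

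LEMMA 2.1. *Assume Case II. Let $(\beta^i_1,\dots,\beta^i_n)$, $i\in I$, be uncountably many pairwise disjoint tuples of distinct countable ordinals. Define points of $K^{2n}$ by*

$$z_i=(\langle\beta^i_l,k\rangle)_{l,k},\qquad z_i'=(\langle\beta^i_l,1-k\rangle)_{l,k}.$$

(i) *For all but countably many $i$, there are $j_m\in I$ with $\beta_1^{j_m}<\beta_1^i$ such that $z'_{j_m}\to z_i$ and $z_{j_m}\to z'_i$.*

(ii) *Some $z_i$ lies in the closure of $\{z_j:j\ne i\}$.*

*Proof.* Say that $i$ *captures* $j$ if $\beta_l^j\in H(\beta_l^i)$ for every $l$. We claim that in every uncountable $J\subset I$, some element captures another.

Choose a countable $D\subset J$ whose tuples $(a_{\beta_l^j})_l$ are dense among those of $J$. Let $\delta<\omega_1$ exceed all ordinals occurring in the tuples of $D$. The restrictions $e_\beta|\delta$, $\beta\geq\delta$, form a countable set. So on some uncountable $J'\subset J$, all $\beta_l^i$ are at least $\delta$ and $e_{\beta_l^i}|\delta$ does not depend on $i$.

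The functions $\min_l g_{\beta_l^i}$, $i\in J'$, form an unbounded family. Hence there are $m$ and a sequence of indices $i\in J'$ along which $\min_l g_{\beta_l^i}(m)\to\infty$. Passing to a subsequence, we fix all the restrictions $a_{\beta_l^i}|m$. Choose $j\in D$ with the same restrictions. Far enough along the sequence,

$$e_{\beta_l^i}(\beta_l^j)\le g_{\beta_l^i}(m)\le g_{\beta_l^i}\big(\Delta(a_{\beta_l^j},a_{\beta_l^i})\big)\qquad(l\le n).$$

This proves the claim.

It follows that all but countably many $i$ capture, for every $m$, some $j_m$ with $a_{\beta_l^{j_m}}|m=a_{\beta_l^i}|m$ for all $l$. Otherwise uncountably many $i$ would fail with the same $m$ and the same restrictions, contrary to the claim. For $\alpha\in H(\beta)$, the coordinate $\varphi_\beta$ of $\langle\alpha,k\rangle$ equals $1-k$. Together with (2.3), this gives (i).

Now apply (i) to the uncountable subfamily of indices for which its conclusion holds. Some $z_i$ is a limit of points $z_j'$, each of which is a limit of points $z_{j'}$ with $\beta_1^{j'}<\beta_1^j<\beta_1^i$. This gives (ii). ∎

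LEMMA 2.2. *In both cases, $K$ is not fragmentable.*

*Proof.* Let $d$ be any metric on $K$. There are $\varepsilon>0$ and an uncountable $I\subset\omega_1$ such that $d(\langle\beta,0\rangle,\langle\beta,1\rangle)>\varepsilon$ for $\beta\in I$. Let $L$ be the closed set of points each of whose neighborhoods contains the whole fiber over $a_\gamma$ for uncountably many $\gamma\in I$. We claim that $L$ contains both $\langle\beta,0\rangle$ and $\langle\beta,1\rangle$ for all but countably many $\beta\in I$.

In Case I, all but countably many points of $\{a_\gamma:\gamma\in I\}$ are condensation points of this set from both sides in the lexicographic order. The claim then follows from (2.2).

In Case II, suppose that $a_\beta$ is a condensation point of this set. The coordinate $\varphi_\beta$ is constant on the fiber over each $a_\gamma$ with $\gamma>\beta$. By (2.3), at least one of the points $\langle\beta,k\rangle$ is therefore in $L$. If the claim failed, there would be a fixed $k$ and an uncountable $I'\subset I$ such that $\langle\beta,k\rangle\in L$ and $\langle\beta,1-k\rangle\notin L$ for $\beta\in I'$. By Lemma 2.1(i), one of the latter points is a limit of the former ones. This is impossible because $L$ is closed.

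The union of the fibers over the nonexceptional $\beta\in I$ is thus a nonempty set, each of whose nonempty relatively open subsets contains one of these fibers. All these subsets have diameter greater than $\varepsilon$. ∎

LEMMA 2.3. *Assume Case II. Let $x_i\in C(K)$ and $\nu_i\in C(K)^*$ for $i<\omega_1$, and let $\varepsilon>0$. Then $|\nu_j(x_i)-\nu_i(x_i)|<\varepsilon$ for some $i\ne j$.*

*Proof.* After passing to an uncountable subfamily and rescaling, we may suppose that all norms are at most $1$. It suffices to obtain the bound $5\varepsilon$.

The oscillation of $x_i$ on the fibers of $\pi$ vanishes outside countably many fibers. Choose a finite $E_i\subset\omega_1$ such that this oscillation has integral less than $\varepsilon$ with respect to $|\nu_i'|$, where $\nu_i'$ is $\nu_i$ with the fibers over $\{a_\beta:\beta\in E_i\}$ removed.

The maxima and minima of $x_i$ over preimages of shrinking cylinders converge to its maxima and minima over fibers. By dominated convergence, there are locally constant rational-valued functions $u_i,v_i$ on $2^\omega$ with

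$$u_i\circ\pi\le x_i\le v_i\circ\pi,\qquad\int(v_i-u_i)\circ\pi\;d|\nu_i'|<\varepsilon.$$

Pass to an uncountable subfamily on which:

- $u_i=u$ and $v_i=v$, and the numbers $\nu_i'(u\circ\pi)$ differ by less than $\varepsilon$;
- the sets $E_i=\{\beta_1^i,\dots,\beta_n^i\}$ form a $\Delta$-system, each element of the root occupying a fixed position;
- for each $l,k$, the masses $\nu_i(\{\langle\beta_l^i,k\rangle\})$ differ by less than $\varepsilon/(2n+1)$.

The first condition gives $|\nu_j'(x_i)-\nu_i'(x_i)|<3\varepsilon$ for all $i,j$. Lemma 2.1(ii), applied outside the root, gives $i\ne j$ with

$$|x_i(\langle\beta_l^j,k\rangle)-x_i(\langle\beta_l^i,k\rangle)|<\varepsilon\quad\text{for all }l,k.$$

If nothing lies outside the root, any pair will do. The finitely supported parts of $\nu_i$ and $\nu_j$ then differ on $x_i$ by less than $2\varepsilon$. ∎

## 3. GENERIC DIFFERENTIABILITY IN QUESTION 1

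We first record the property of $A$ that follows from (2.1).

LEMMA 3.1. *Let $B$ be a nonempty Baire space, and let $\psi:B\to A$ be continuous with nowhere dense fibers.*

(i) *There is a continuous $\theta:2^\omega\to2^\omega$ such that uncountably many fibers of $\theta\psi$ have nonempty interior.*

(ii) *If $B$ has weight at most $\aleph_1$, then $\mathfrak b=\aleph_1$.*

*Proof.* Let $\sigma$ range over the finite compositions of the maps $\tau_n$, including the identity. Let $C_\sigma$ be the open set of points near which $\sigma\psi$ is constant, and put $N_\sigma=B\setminus\overline{C_\sigma}$.

Consider a point $x$ outside all the nowhere dense sets $\partial C_\sigma$ and $N_\sigma\cap(\sigma\psi)^{-1}(a_0)$. Among the $\sigma$ with $x\in N_\sigma$, which include the identity, choose one minimizing the index of $\sigma\psi(x)$. This index is positive, and every $\tau_n$ lowers it. Hence $x\in N_\sigma\cap\bigcap_nC_{\tau_n\sigma}$.

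One of these countably many intersections is therefore somewhere dense. So there are $\sigma$ and a nonempty open $W\subset N_\sigma$ in which every $C_{\tau_n\sigma}$ is dense. Write $\iota(x)$ and $\iota_n(x)$ for the indices of $\sigma\psi(x)$ and $\tau_n\sigma\psi(x)$. For nonempty open $W'\subset W$, let $E(W',n)$ be the set of values that $\iota_n$ takes constantly on some nonempty open subset of $W'$. We claim that

$$E(W',n)\text{ is uncountable for arbitrarily large }n.\tag{3.1}$$

If not, shrink $W'$ so that the finitely many exceptional $\iota_n$ are constant. Then a single countable ordinal bounds all the $\iota_n$ on a residual subset of $W'$. By (2.1), $\iota$ is bounded there too. This is impossible, since the fibers of $\iota$ are nowhere dense in $W$. Thus (3.1) holds, and (i) follows.

For (ii), consider the uncountable sets $E(W',n)$, with $W'$ ranging over a base of size at most $\aleph_1$. Choose pairwise disjoint countably infinite subsets of them. Using these subsets, define $h:\omega_1\to\omega$ that is unbounded on each of the sets.

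The function $n\mapsto h(\iota_n(x))$ depends only on $\iota(x)$, so there are at most $\aleph_1$ such functions. If $\mathfrak b>\aleph_1$, a single $g$ eventually dominates all of them. But by (3.1), for each $k$ the set

$$\{x\in W:\ h(\iota_n(x))>g(n)\text{ for some }n\ge k\}$$

has dense interior in $W$. A point in all these sets gives a contradiction. ∎

The next lemma is a standard form of the minimality of the subdifferential.

LEMMA 3.2. *Let $F$ be continuous and convex on a Banach space $X$. Let $p(\nu)=\sup_{d\in D}\nu(d)$, where $D\subset X$ is nonempty and bounded.*

(i) *If $U$ is open and $p(\nu)>r$ for some $\nu\in\partial F(U)$, then $p>r$ throughout $\partial F(U')$ for some nonempty open $U'\subset U$.*

(ii) *For residually many $x$, the oscillation of $p$ on $\partial F(U)$ tends to $0$ as the neighborhood $U$ shrinks to $x$.*

*Proof.* Suppose $x\in U$, $\nu\in\partial F(x)$, $d\in D$ and $\nu(d)>r$. For small $t>0$, the open set $\{y\in U:F(y)-F(y-td)>tr\}$ contains $x+td$. Every subgradient on this set exceeds $r$ at $d$. This proves (i). For (ii), apply (i) with $r$ just below $\sup p(\partial F(U))$, for open sets $U$ on which $\partial F$ is bounded. ∎

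THEOREM 3.3 (ZFC). *The space $C(K)$ is weak Asplund, and its dual ball is not fragmentable.*

*Proof.* The dual ball contains a copy of $K$, so the second assertion follows from Lemma 2.2. For the first, let $F$ be continuous and convex on $X=C(K)$. We begin by following the atoms of its subgradients, as in [6, 8].

Apply Lemma 3.2(ii) to $\nu(\pi^{-1}c)$ and $|\nu|(\pi^{-1}c)$, for the countably many clopen sets $c\subset2^\omega$. We obtain a residual set $G\subset X$ with the following properties. For $x\in G$, the image measures $\pi_*\nu$ and $m_x=\pi_*|\nu|$ do not depend on $\nu\in\partial F(x)$. Moreover, each function $x\mapsto m_x(c)$ is continuous on $G$.

Let $M_\beta$ be the set of $x$ at which two subgradients give different masses to $\langle\beta,1\rangle$. This mass is determined by the masses of the countably many clopen sets (2.3). So $M_\beta$ is meager, by Lemma 3.2(ii).

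Suppose that $x\in G$ belongs to no $M_\beta$, and let $\mu$ be the difference of two subgradients at $x$. Then $\pi_*\mu=0$, and hence $|\mu|$ vanishes on every fiber over $A$. Each member of $C(K)$ agrees, outside countably many such fibers, with a bounded Borel function of $\pi$. Therefore $\mu=0$, and $F$ is Gâteaux differentiable at $x$.

If instead $x\in G\cap M_\beta$, then $m_x(\{a_\beta\})>0$. So there are a rational $r>0$ and a clopen set $c$ with

$$x\in G\cap M_\beta,\qquad a_\beta\in c,\qquad m_x(\{a_\beta\})>r,\qquad m_x(c)<2r.\tag{3.2}$$

Let $B(c,r)$ be the set of $x$ satisfying (3.2) for some $\beta$, which is necessarily unique. It remains to show that each $B(c,r)$ is meager.

The map $\psi(x)=a_\beta$ is continuous on $B(c,r)$. Indeed, let $c'\subset c$ be a clopen neighborhood of $\psi(x)$. For nearby $y\in B(c,r)$ we have $m_y(c')>r$, and (3.2) forces $\psi(y)\in c'$.

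Suppose that $B(c,r)$ is not meager. By the Banach category theorem, there is a nonempty open $O\subset X$ such that $B=B(c,r)\cap O$ is nonmeager in every nonempty open subset of $O$. Then $B$ is dense in $O$ and is a Baire space of weight at most $\aleph_1$. The fibers of $\psi$ are closed in $B$ and lie in the meager sets $M_\beta$, so they are nowhere dense. In Case I this contradicts Lemma 3.1(ii).

Assume Case II. By Lemma 3.1(i), there are distinct points $v_i\in2^\omega$, $i<\omega_1$, and open balls $U_i\subset O$ with centers $x_i\in B$, such that $\theta\psi=v_i$ on $U_i\cap B$. Put

$$\Omega_i=\pi^{-1}\big(c\setminus\theta^{-1}(v_i)\big).$$

By (3.2), every subgradient $\nu$ at a point of $U_i\cap B$ satisfies $|\nu|(\Omega_i)<r$. The set $\Omega_i$ is open, so $\nu\mapsto|\nu|(\Omega_i)$ is a function of the kind considered in Lemma 3.2. As $B$ is dense in $U_i$, part (i) of that lemma yields

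$$|\nu|(\Omega_i)\le r\qquad\text{for all }\nu\in\partial F(U_i).\tag{3.3}$$

Choose $\nu_i\in\partial F(x_i)$. After passing to an uncountable subfamily, there are $\rho,\eta>0$ such that all the radii are at least $\rho$ and $m_{x_i}(\{\psi(x_i)\})>r+\eta$ for all $i$. We may also suppose that the numbers $\nu_i(x_i)-F(x_i)$ differ by less than $\varepsilon=\rho\eta/4$.

Lemma 2.3 gives $i\ne j$ with $\nu_j(x_i)>\nu_i(x_i)-\varepsilon$. Hence, for all $y$,

$$F(y)\ge F(x_j)+\nu_j(y-x_j)\ge F(x_i)+\nu_j(y-x_i)-2\varepsilon.$$

The Brøndsted–Rockafellar theorem with $t=\rho/2$ provides $\nu\in\partial F(U_i)$ with $\|\nu-\nu_j\|\le\eta$. Since $v_j\ne v_i$, the fiber over $\psi(x_j)$ lies in $\Omega_i$. Thus $|\nu|(\Omega_i)\ge|\nu_j|(\Omega_i)-\eta>r$, contradicting (3.3). ∎

*Remark.* In Case I, $C(K)$ has property $(Q)$. The coordinate functions $\varphi_\beta$ and the measures $\delta_{\langle\beta,1\rangle}-\delta_{\langle\beta,0\rangle}$ are biorthogonal, and a function of finitely many coordinates is annihilated by all but finitely many of these measures.

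## 4. CHARACTERIZATION OF WEAK ASPLUND SPACES IN QUESTION 2

A *system* in a compact Hausdorff space is a family $(K_p)_{p\in P}$ of nonempty closed sets, indexed by a partially ordered set, with two properties:

- $q\le p$ implies $K_q\subset K_p$;
- if an open set $W$ meets $K_p$, then $K_q\subset W$ for some $q\le p$.

Its *size* is $|P|$. In the associated game, players I and II alternately choose $p_0\ge q_0\ge p_1\ge q_1\ge\cdots$. Player II wins if $\bigcap_kK_{p_k}$ is a singleton. We call the system *resolvable* if II has a winning strategy.

The next theorem encodes a system in a single convex functional.

THEOREM 4.1 (ZFC). *Let $X$ be a weak Asplund space with property $(Q_\lambda)$, and let $Y$ be a closed subspace. Then every system in $B_{Y^*}$ of size at most $\lambda$ is resolvable.*

*Proof.* We first reduce to $Y=X$. By Zorn's lemma, choose an inclusion-minimal monotone family of nonempty compact sets $L_p\subset\{\nu\in B_{X^*}:\nu|Y\in K_p\}$. It is a system. Otherwise, removing an offending open set from all $L_q$ with $q\le p$ would give a smaller family.

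The set $L_p$ restricts onto $K_p$. If it did not, some $K_q$ with $q\le p$ would miss the restriction of $L_p$, although it contains that of $L_q$. By compactness, $\bigcap_kL_{p_k}$ restricts onto $\bigcap_kK_{p_k}$. So we may assume $Y=X$.

Normalize and thin out the biorthogonal system so that $\|f_\alpha\|=1$ and the $x_\alpha$ are bounded. Let $D_n$ be the set of $p$ such that $\lambda$ many $x_\alpha$ have oscillation at most $2^{-n-3}$ on $K_p$. This set is downward closed.

It is also dense in $P$. Indeed, the support function of $K_p$ is Gâteaux differentiable at some $y$. The compact slices $\{\nu\in K_p:\nu(y)\ge\max_{K_p}y-1/k\}$ then decrease to a point. So the oscillation of each $x_\alpha$ on them tends to zero, and one value of $k$ serves for $\lambda$ many $\alpha$. That slice contains some $K_q$ with $q\le p$.

*The functional.* Given the first move $p_0$, fix $t_0\le p_0$ in $D_0$. Consider the tree of sequences $s=(t_0\ge t_1\ge\dots\ge t_n)$ with $t_i\in D_i$. We say that $s$ has level $n$, and put $K_s=K_{t_n}$.

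The tree has at most $\lambda$ nodes. We can therefore assign distinct pairs $(x_u,f_u)$ of the biorthogonal system to the nodes other than the root, in such a way that

$$\operatorname{osc}(x_u,K_s)\le2^{-n-3}\quad\text{if }u\text{ is a child of a node }s\text{ of level }n.\tag{4.1}$$

For an infinite branch $b$, let $b_n$ be its node of level $n$. Put $K_b=\bigcap_nK_{b_n}$ and $g_b=\sum_{n\ge1}2^{-n}f_{b_n}$. Define continuous sublinear functionals

$$F_s(x)=\sup\{(\nu+g_b)(x):\ b\text{ passes through }s,\ \nu\in K_b\}.$$

Let $F$ be the functional at the root. Choose dense open sets $G_k$ such that $F$ is Gâteaux differentiable on $\bigcap_kG_k$.

*Selecting a child.* Suppose that $F=F_s$ on an open set $O$, where $s$ has level $n$. Let $y\in O$, and take $r>0$ with $y+rx_\alpha\in O$ for all $\alpha$. Let $u$ be a child of $s$ satisfying

$$F_u(y)>F_s(y)-2^{-n-2}r.\tag{4.2}$$

Put $m=\max_{K_s}x_u$. By (4.1) and biorthogonality,

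$$F_u(y+rx_u)\ge F_u(y)+r(m-2^{-n-3})+2^{-n-1}r>F_s(y)+rm.$$

Every other child $v$ satisfies $F_v(y+rx_u)\le F_s(y)+rm$. All these functionals are $2$-Lipschitz, so $F=F_u$ on a neighborhood of $y+rx_u$ inside $O$.

*The strategy.* After the move $p_k$, player II holds a node $s$ whose last term is at most $p_k$, and a nonempty open set $O$ on which $F=F_s$. Initially these are the root and $X$. He replaces $O$ by a ball of radius less than $2^{-k}$ whose closure lies in $O\cap G_k$. In it he picks a vector annihilated by all but finitely many $f_\alpha$.

Some child always satisfies (4.2), and selecting it changes the value of only one functional $f_u$, namely its own. After finitely many selections he therefore reaches a node $s$, of level $n$ say, and a point $y_k$ in a smaller open set $O$, such that $F=F_s$ on $O$ and $f_u(y_k)=0$ for all $u$ properly extending $s$. Thus $g_b(y_k)$ is the same for all branches through $s$.

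Choose $r$ for $y_k$ as above, and put $\varepsilon_k=\min(2^{-n-2}r,2^{-k})$. Player II plays some $q_k\in D_{n+1}$ below the last term of $s$ such that

$$\nu(y_k)>\max\nolimits_{K_s}y_k-\varepsilon_k\qquad(\nu\in K_{q_k}).\tag{4.3}$$

Whatever the reply $p_{k+1}\le q_k$, the child obtained by appending $p_{k+1}$ to $s$ satisfies (4.2) at $y_k$. Player II selects this child and continues.

The selected nodes determine a branch $b$ with $K_b=\bigcap_kK_{p_k}$. The points $y_k$ converge to some $y\in\bigcap_kG_k$. For $\nu\in K_b$ we have $\nu+g_b\le F$, and (4.3) gives $(\nu+g_b)(y_k)\ge F(y_k)-\varepsilon_k$. Hence $K_b+g_b\subset\partial F(y)$, which is a singleton. ∎

The use of large cardinals to pass from generic selection properties to fragmentability is due to Todorčević [16]. We prove the version we need from two published results.

(KM) [7] Consider the game in which one player chooses a nonempty subset of a topological space, his opponent chooses a nonempty relatively open subset of it, the first player chooses a nonempty subset of that, and so on. The space is fragmentable if and only if the second player can force the intersection to have at most one point.

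(W) (Woodin; see [10, Section 2.7].) Let $\delta$ be a Woodin cardinal. Let $\mathbb Q_{<\delta}$ consist of the sets $a\in V_\delta$ that are stationary among the countable subsets of $\bigcup a$. Write $b\le a$ if $\bigcup a\subset\bigcup b$ and $Z\cap\bigcup a\in a$ for all $Z\in b$. A generic filter $g$ yields an elementary embedding $i:V\to N$, with $N$ transitive and closed under countable sequences in $V[g]$. Moreover, $a\in g$ if and only if $i[\bigcup a]\in i(a)$.

LEMMA 4.2. *Let $\delta$ be a Woodin cardinal, and let $L\in V_\delta$ be a nonfragmentable compact space. Then $L$ contains a nonresolvable system of size at most $\delta$.*

*Proof.* Choose $\theta$ with $\omega_1<\theta<\delta$ such that $R=V_\theta$ contains all families of open subsets of $L$. Let $S$ be the set of countable $Z\subset R$ for which there are distinct $x_Z,y_Z\in L$ with the following property:

(\*) for every family $\mathcal U\in Z$ of open sets, either neither point lies in $\bigcup\mathcal U$, or both lie in one member of $\mathcal U\cap Z$.

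The set $S$ is stationary. Otherwise the second player in (KM) can win as follows. He builds an increasing sequence of members of a club disjoint from $S$, and treats every family $\mathcal U$ in their union at some round. If the current set meets $\bigcup\mathcal U$, he intersects it with a member of $\mathcal U$ that it meets, and puts that member in the next set of his sequence. Two distinct points surviving the play would satisfy (\*) for the union of his sequence, which is not in $S$.

Fix the points $x_Z,y_Z$ for $Z\in S$, and let $P=\{a\in\mathbb Q_{<\delta}:a\le S\}$. For $Z\in a\in P$, write $x_Z,y_Z$ for the points attached to $Z\cap R$. Let $\mathcal U_a$ be the family of open sets $U$ for which $\{Z\in a:x_Z\in U\}$ is nonstationary. Put $K_a=L\setminus\bigcup\mathcal U_a$. Then

$$x_Z,y_Z\in K_a\quad\text{for all but nonstationarily many }Z\in a.\tag{4.4}$$

Otherwise, by (\*), stationarily many $Z\in a$ would contain some $U\in\mathcal U_a$ with $x_Z\in U$. Pressing down fixes $U$, contrary to the definition of $\mathcal U_a$.

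The sets $K_a$ are therefore nonempty, and they are clearly monotone. Suppose that an open set $W$ meets $K_a$. Choose an open $U$ meeting $K_a$ with $\overline U\subset W$. Then $b=\{Z\in a:x_Z\in U\}$ is stationary, and $K_b\subset\overline U$. So $(K_a)_{a\in P}$ is a system.

Suppose that $\sigma$ were a winning strategy for II. Take a generic $g$ containing its reply to the first move $S$. Below each move of II, his possible next replies are dense. Hence in $V[g]$ there is a play following $\sigma$ with all its moves in $g$.

The termwise image of this play under $i$ belongs to $N$ and follows $i(\sigma)$. By (4.4) and (W), the two distinct points attached in $N$ to $i[R]$ lie in $i(K_a)$ for every move $a$. So $i(\sigma)$ loses this play, contradicting elementarity. ∎

THEOREM 4.3. *Let $\kappa$ be supercompact, and let $G$ be generic for the Lévy collapse $\mathrm{Col}(\omega_1,{<}\kappa)$. In $V[G]$, the following are equivalent for every Banach space $X$:*

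(i) *$B_{X^*}$ is fragmentable;*

(ii) *$X^*$ is in Stegall's class;*

(iii) *$X\times\ell_2(\omega_1)$ is weak Asplund;*

(iv) *every closed subspace of $X$ of density at most $\aleph_1$ embeds isometrically in a weak Asplund space with property $(Q)$.*

*If $X$ has property $(Q)$, these conditions hold if and only if $X$ is weak Asplund.*

*Proof.* The implications (i) ⇒ (ii) ⇒ (iii) ⇒ (iv) follow from the facts recalled in Section 1. A weak Asplund space with $(Q)$ plainly satisfies (iv). So only (iv) ⇒ (i) needs proof. We use the method of game reflection; compare König [9].

Assume that the underlying set of $X$ is an ordinal, and take a regular $\lambda>\kappa$ much larger than $|X|$. Let $j:V\to M$ witness that $\kappa$ is $\lambda$-supercompact. We use the following standard facts [2, 4].

- $M[G]$ is closed under $\lambda$-sequences in $V[G]$.
- After forcing with the $\sigma$-closed collapse $\mathrm{Col}(\omega_1,[\kappa,j(\kappa)))$, the embedding extends to $j:V[G]\to N=M[G][G']$.
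- $j|X\in N$, and $j(\kappa)=\omega_2^N$.

The models $M[G]$ and $V[G]$ have the same ball $B_{X^*}$ and the same subsets of it. Suppose that this ball is not fragmentable. In $M$, the supercompact cardinal $j(\kappa)$ is a limit of Woodin cardinals, and those above $\kappa$ remain Woodin in $M[G]$. Lemma 4.2 therefore gives, in $M[G]$, a nonresolvable system $(K_p)_{p\in P}$ in $B_{X^*}$ with $|P|<j(\kappa)$.

In $N$, both $X$ and $P$ have size at most $\aleph_1$. No countable sequences have been added, so $X$ is still complete. The map $j|X$ embeds it isometrically in $j(X)$. By elementarity and (iv), $X$ embeds in a weak Asplund space with $(Q)$.

The closures of the sets $K_p$ in the dual ball computed in $N$ again form a system. Indeed, an open set meeting one of these closures contains the closure of a basic weak\* open set meeting $K_p$, and basic sets are defined by parameters from $M[G]$. By Theorem 4.1, player II has a strategy in $N$ ensuring that $\bigcap_kK_{p_k}$ has at most one point.

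Fix a name $\dot\sigma$ for this strategy, and a condition forcing over $M[G]$ that it has this property. In $M[G]$, let II answer each move by strengthening his current condition until it decides the reply of $\dot\sigma$, and then playing that reply. By $\sigma$-closure, the conditions arising in any play have a lower bound. This bound forces that the play follows $\dot\sigma$. So the intersection, which is nonempty by compactness, is a singleton. The system is thus resolvable in $M[G]$, a contradiction. ∎

## 5. APPLICATIONS

### a. Generic Optimality of Multioptima

Call $x\in X$ *reliable* for $f$ if, for all convex sets $U,V$, every multioptimum $(\bar u,\bar v)$ with $\bar u-\bar v=x$ is an optimum.

PROPOSITION 5.1. *A Banach space is weak Asplund if and only if every continuous convex functional on it has a residual set of reliable points.*

*Proof.* Points of Gâteaux differentiability are reliable [11, Theorem 3.3]. For the converse, we may assume $\dim X\ge2$.

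Suppose that $\partial f(x)$ contains linearly independent $\nu,\nu'$. Then $(x,0)$ is a multioptimum for $U=x+\ker\nu$ and $V=\ker\nu'$, while $U-V=X$. So at a reliable point, $\partial f(x)$ either contains $0$ or lies on a line through $0$.

Let $\partial f$ be bounded by $C$ on an open set $O$. Choose $g_1,g_2\in X^*$ such that no line through $0$ meets both balls $g_i+CB_{X^*}$. If $x\in O$ is reliable for both $f+g_1$ and $f+g_2$, the sets $\partial f(x)+g_i$ lie on two nonparallel lines. Hence $\partial f(x)$ is a singleton. The set where $f$ is not Gâteaux differentiable is thus locally meager, and so it is meager. ∎

By Theorem 3.3, multioptima are generically optimal on $C(K)$, although its dual ball is not fragmentable.

### b. Products and Subspaces

COROLLARY 5.2. *If $\delta$ is a Woodin cardinal, then the product of the weak Asplund spaces $C(K)$ and $\ell_2(\delta)$ is not weak Asplund. In particular, $C(K)^*$ is then not in Stegall's class.*

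*Proof.* By Theorem 3.3 and Lemma 4.2, $B_{C(K)^*}$ contains a nonresolvable system of size at most $\delta$. The product contains $C(K)$ and has property $(Q_\delta)$. Apply Theorem 4.1. ∎

COROLLARY 5.3. *If ZFC with a supercompact cardinal is consistent, then each of the following statements is independent of ZFC:*

(i) *every weak Asplund space with property $(Q)$ has a fragmentable dual ball;*

(ii) *the product of any two weak Asplund spaces with property $(Q)$ is weak Asplund.*

*Proof.* Both statements hold in the model of Theorem 4.3. In that model, even the closed subspaces of such a product are weak Asplund.

For the other direction, force Martin's axiom with $2^{\aleph_0}=\aleph_2$ by a forcing smaller than some Woodin cardinal. That cardinal remains Woodin, and Case I holds. So $C(K)$ has $(Q)$ by the Remark in Section 3. Theorem 3.3 refutes (i), and Corollary 5.2 refutes (ii). ∎

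*Remarks.* (1) Property $(Q)$ cannot be omitted from the last sentence of Theorem 4.3, because Theorem 3.3 holds in that model too.

(2) If a supercompact cardinal is consistent, no ZFC answer to Question 1 can provably have property $(Q)$. The split spaces of [5, 6, 8] therefore could not have settled the question by themselves. A space of a different kind, such as that of Case II, was needed.
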